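# Understanding Dynamic Sample Weighting with an Exact Slowdown Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample weights computed from learning difficulty often change during training. Existing theory treats them like static weights as long as they stay in an interval $[b,B]$, and it treats the exponential and logistic losses alike. We ask how long such weights can delay convergence, and we answer for linear predictors trained by gradient flow on data with margin $\gamma$. With static weights, the loss stays below any fixed level after time $\gamma^{-2+o(1)}$. With dynamic weights, the worst-case time is $\gamma^{-\kappa^*+o(1)}$. For the exponential loss, $\kappa^*=2\cosh\omega$, where $2\omega+2\sinh\omega=\ln(B/b)$. For the logistic loss, $\kappa^*=1+B/b$. At $B/b=10$ these exponents are $2.32$ and $11$. The logistic worst case is attained by a curriculum that raises each weight at most once, in order of difficulty. Such a curriculum can make the model misclassify 99% of its training set long after it has fitted the data.

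## 1 Introduction

Many training methods weight a sample according to how hard it is to learn. These methods can be grouped by the way their weights depend on time.

- **Static weights.** Difficulty is measured once, for example from class frequencies or by cross-validation [1,2,3].
- **Loss-based weights.** The weight is a fixed function of the current loss of the sample, as in the focal loss [4].
- **Scheduled weights.** Samples are ranked by difficulty, and a pacing function decides when each receives its full weight [5,6].
- **History-based weights.** The weights are updated from past losses, as in group DRO [7].

The theory of these methods mostly concerns the limit of training. On separable data, gradient descent approaches the max-margin direction under both the exponential and the logistic loss [8]. Byrd and Lipton [2] observed that the effect of static weights fades, and Xu et al. [3] proved this for linear predictors. Zhai et al. [9] treated dynamic weights that converge to positive limits. Zhou et al. [1] proposed the generalization error of a sample as its difficulty and allowed the weights to depend on time. They argued that the static conclusions persist when the weights are bounded away from zero, and that favoring hard samples may speed up training. These results leave open what changing the weights can cost at a finite time.

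A natural guess is that weights in $[b,B]$ cost a constant factor. This is true for the average of the iterates, by the usual regret argument (see [10] for loss-based reweighting). The last iterate is more delicate. For subgradient methods it can lose a logarithmic factor [11,12], which Zamani and Glineur [13] computed exactly. For SGD on smooth interpolating problems, Attia et al. [14] proved an upper bound whose exponent depends on the step size. In analysis, uniformly equivalent quadratic forms that vary in time are known to destroy regularity of the flow [15]. We know of no published sharp rate for dynamically weighted classification.

This paper determines that rate. There are three contributions.

- We find the worst-case training loss at every time and margin, with matching exponents in the upper and lower bounds. The ratio $B/b$ enters the exponent.
- We separate two losses that have the same implicit bias. The exponent grows logarithmically in $B/b$ for the exponential loss and linearly for the logistic loss.
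- We show that monotone curricula, easy-first or hard-first, attain the logistic worst case. Static, decreasing and loss-based weights keep the classical rate.

Our upper bounds use the moving comparison point of Zamani and Glineur [13], and for the logistic loss they are a direct adaptation of that method. For the exponential loss, the convexity inequality is not sharp, and we replace it with a common-tangent inequality. Our lower bounds build a trajectory from its Gram matrix, as in performance estimation [16], and then realize it with a linearly separable training set. All proofs are in the supplementary material.

## 2 Preliminaries

### 2.1 Description of Symbols

The training set is $\{(x_i,y_i)\}_{i=1}^n$ with $\|x_i\|\le1$ and $y_i\in\{-1,1\}$. Put $z_i=y_ix_i$. The set has *margin at least* $\gamma\in(0,1]$ if some unit vector $u$ satisfies $\langle z_i,u\rangle\ge\gamma$ for all $i$. The losses are

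$$\ell_i(\theta)=\varphi(-\langle z_i,\theta\rangle),\qquad L(\theta)=\frac1n\sum_i\ell_i(\theta),$$

where $\varphi(a)=e^a$ (exponential loss) or $\varphi(a)=\ln(1+e^a)$ (logistic loss). Training follows the weighted gradient flow

$$\dot\theta(t)=-\frac1n\sum_iw_i(t)\nabla\ell_i(\theta(t)),\qquad\theta(0)=0.\tag{1}$$

This is the update of [1] in the limit of small learning rates. The weights are piecewise continuous with values in $[b,B]$. After rescaling time, they lie in $[1,\Lambda]$, where $\Lambda=B/b>1$.

### 2.2 Definition of the Worst-Case Loss

Let $\mathcal W(T,\gamma)$ be the supremum of $L(\theta(T))$ over all such weights and all training sets with margin at least $\gamma$. The size and dimension of the set are unrestricted. For fixed $0<\varepsilon<\varphi(0)$, the *settling time* is

$$T_\varepsilon(\gamma)=\sup\{T:\mathcal W(T,\gamma)>\varepsilon\}.$$

If only static weights are allowed, the settling time is $\gamma^{-2+o(1)}$. The upper bound is the classical one [17], and a single sample of norm $\gamma$ gives the lower bound.

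### 2.3 Definition of a Curriculum

Sort the samples by their margins under the max-margin classifier, a smaller margin meaning a harder sample. A *curriculum* gives weight $\Lambda$ to the first $k(t)$ samples and weight $1$ to the rest, where the pacing function $k(t)$ is nondecreasing. It is *easy-first* or *hard-first* according to the direction of the sort.

## 3 An Exact Slowdown Exponent

The exponent is decided by an inequality about a single sample. Call $\kappa\ge2$ *certified* if there is a $\lambda>0$ such that

$$w\,\varphi'(a)(a-\bar a)\ \ge\ \lambda\big[\varphi'(\bar a)(a-\bar a)-(\kappa-2)\varphi(\bar a)\big]\tag{2}$$

for all $a,\bar a\in\mathbb R$ and $w\in[1,\Lambda]$.

### 3.1 Exponential Loss

**Proposition 1.** *Let $\omega>0$ solve $2\omega+2\sinh\omega=\ln\Lambda$. Then $\kappa^*=2\cosh\omega$ is certified for the exponential loss.*

Geometrically, the curves $xe^x$ and $\Lambda xe^x$ have a common tangent line, and this line crosses zero at $\kappa^*-2$. The exponent is about $2+(\ln\Lambda)^2/16$ for $\Lambda$ near $1$. It is asymptotic to $\ln\Lambda$ for large $\Lambda$.

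### 3.2 Logistic Loss

**Proposition 2.** *The value $\kappa^*=1+\Lambda$ is certified for the logistic loss.*

This value is always larger than the one in Proposition 1.

| $B/b$ | 1 | 2 | 10 | 100 |
|---|---|---|---|---|
| Exponential loss | 2 | 2.03 | 2.32 | 3.21 |
| Logistic loss | 2 | 3 | 11 | 101 |

The difference comes from misclassified samples. Under the exponential loss, a sample whose weight is divided by $\Lambda$ regains its pull after losing only $\ln\Lambda$ of margin. Under the logistic loss its pull is bounded, so it can be pushed arbitrarily far.

### 3.3 Matching Bounds

Put $R=\min\{\sqrt T,1/\gamma\}$ and

$$\Psi_\kappa=\begin{cases}R^\kappa/T&\text{for the exponential loss},\\[2pt]\min\big\{R^\kappa/T,\ (R^\kappa/T)^{1/(\kappa-1)}\big\}&\text{for the logistic loss.}\end{cases}$$

In the next two theorems, $\kappa^*$ is the exponent of the loss in question.

**Theorem 1.** *For all $T\ge3$, we have $\mathcal W(T,\gamma)\le C\,\Psi_{\kappa^*}(\ln T)^{\kappa^*}$, where $C$ depends only on $\Lambda$.*

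**Theorem 2.** *For every $\kappa\in(2,\kappa^*)$ there is an $R_0=R_0(\kappa,\Lambda)$ such that $\mathcal W(T,\gamma)\ge\Psi_\kappa$ whenever $R\ge R_0$.*

Together these give

$$T_\varepsilon(\gamma)=\gamma^{-\kappa^*+o(1)}\qquad(\gamma\to0).$$

They also show that the training loss can grow polynomially. For $T\le\gamma^{-2}$, its worst value is $T^{\cosh\omega-1+o(1)}$ under the exponential loss and $T^{(1-b/B)/2+o(1)}$ under the logistic loss. Both exponents are positive however close $B$ is to $b$.

## 4 Role of the Weighting Schedule

Theorem 2 allows arbitrary weights. We now ask which of the schemes in Section 1 can cause the slowdown.

### 4.1 Effects of Raising the Weights

**Theorem 3.** *Take the logistic loss and $2<\kappa<1+\Lambda$. The following hold both for easy-first and for hard-first curricula.*

*(1) The lower bound of Theorem 2 is attained by a curriculum.*

*(2) For all small $\gamma$, there are a training set in dimension $O(\ln(1/\gamma))$ with margin at least $\gamma$ and a curriculum under which at least 99% of the samples are misclassified at some time $T\ge\gamma^{-\kappa}$.*

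Thus, doubling each weight at most once can raise the settling time from $\gamma^{-2}$ to nearly $\gamma^{-3}$. Each promoted group of samples lowers its own loss by pushing the next groups across the boundary. The groups grow along the chain, and each transfer is faster than the one before.

In these examples, the margin order is also the order of the leave-one-out errors after a long unweighted run. Ranking by a cross-validated generalization error, in the manner of [1], therefore does not prevent the slowdown.

### 4.2 Effects of Static, Decreasing and Loss-Based Weights

**Proposition 3.** *Let $T\ge1$ and $Q=(\ln T)^2/(2\gamma^2)+\Lambda$. For both losses:*

*(1) For arbitrary weights, $\frac1T\int_0^TL(\theta(t))\,dt\le Q/T$.*

*(2) Suppose $w_i(t)=W_i(t,\ell_i(\theta(t)))$, where each $W_i$ is continuous, takes values in $[1,\Lambda]$, and is nonincreasing in its first argument. Then $L(\theta(T))\le\Lambda Q/T$.*

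Part (1) is the regret argument of [17]. It shows that the model in Theorem 3 had already reached a small loss by time $\gamma^{-2+o(1)}$, so its late failure is a relapse. Part (2) uses the latent objective familiar from self-paced learning [18]. It covers static weights, loss-based weights with a positive floor, and schedules that only lower weights.

## 5 Discussion

Our results qualify two common readings of the theory of sample weighting.

First, a positive lower bound on the weights does not make dynamic weights behave like static ones at finite times. The direction of change matters: lowering weights costs a constant factor, while raising them can cost a power of $1/\gamma$. In the logistic worst case, it makes no difference whether easy or hard samples go first. By Proposition 3(1) and convexity, averaging the parameters restores the classical rate for every schedule.

Second, losses with the same exponential tail are not interchangeable. The tail on well-classified samples fixes the limiting direction. The behavior on misclassified samples fixes the sensitivity to changing weights.

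The scope has limits. The theorems concern the training loss of linear predictors under gradient flow, and they are worst-case statements in which the data and the schedule are chosen together. Our extremal weights for the exponential loss move both up and down. We do not know the exponent of monotone curricula for that loss.

## 6 Conclusion

Bounded dynamic weights change the exponent of the time that gradient flow needs to settle. We computed this exponent for the exponential and logistic losses and found that the two differ sharply. For the logistic loss, a curriculum ordered by difficulty is as harmful in the worst case as any bounded weighting.

# Supplementary Material

## A Upper Bounds

**Proof of Proposition 1.** With $x=a-\bar a$, inequality (2) reads

$$wxe^x\ge\lambda(x-\kappa^*+2).$$

It is linear in $w$, so it suffices to treat $w=1$ and $w=\Lambda$.

The tangent to $wxe^x$ at a point $x_0>-1$ has slope $w(1+x_0)e^{x_0}>0$ and crosses zero at $x_0^2/(1+x_0)$. It lies below the whole curve, because the curve is convex on $[-1,\infty)$ and has its global minimum at $-1$.

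Take $x_0=e^\omega-1$ for $w=1$, and $x_0=e^{-\omega}-1$ for $w=\Lambda$. Both tangents cross zero at $2\cosh\omega-2$. Their slopes agree because $\ln\Lambda=2\omega+2\sinh\omega$. Let $\lambda$ be the common slope. ∎

**Proof of Proposition 2.** Since $\varphi$ is convex and nonnegative,

$$w\varphi'(a)(a-\bar a)\ge\varphi(a)-\Lambda\varphi(\bar a)\ge\varphi'(\bar a)(a-\bar a)-(\Lambda-1)\varphi(\bar a).$$

This is (2) with $\lambda=1$. ∎

**Proof of Theorem 1.** Write $\kappa=\kappa^*$. Let $\theta^\circ=(\ln T/\gamma)u$ if $1/\gamma\le\sqrt T$, and $\theta^\circ=0$ otherwise. In the two cases $L(\theta^\circ)\le1/T$ and $L(\theta^\circ)\le1$, respectively. Hence, for a suitable $C\ge1$,

$$\tfrac12\|\theta^\circ\|^2+2\lambda\kappa TL(\theta^\circ)\le E^2,\qquad E=CR\ln T.$$

Fix $\varrho\in[1,E]$, and put $\sigma(t)=T-t+\sigma_0$ with $\sigma_0=T(\varrho/E)^\kappa\le T$. Define $\bar\theta$ by $\bar\theta(0)=\theta^\circ$ and $\dot{\bar\theta}=(\theta-\bar\theta)/(\kappa\sigma)$. Let

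$$V=\sigma^{-2/\kappa}\Big[\tfrac12\|\theta-\bar\theta\|^2+\lambda\kappa\sigma L(\bar\theta)\Big].$$

On differentiating, the terms in $\|\theta-\bar\theta\|^2$ cancel:

$$\sigma^{2/\kappa}\dot V=\langle\dot\theta,\theta-\bar\theta\rangle+\lambda\langle\nabla L(\bar\theta),\theta-\bar\theta\rangle-\lambda(\kappa-2)L(\bar\theta).$$

Apply (2) with $a=-\langle z_i,\theta\rangle$ and $\bar a=-\langle z_i,\bar\theta\rangle$, and average over $i$. This gives $\dot V\le0$. Therefore $V(T)\le V(0)\le T^{-2/\kappa}E^2$, which implies

$$\|\theta(T)-\bar\theta(T)\|\le\sqrt2\,\varrho,\qquad L(\bar\theta(T))\le\frac{\varrho^{2-\kappa}E^\kappa}{\lambda\kappa T}.$$

Put $X=R^\kappa/T$. For both losses $\ln\varphi$ is 1-Lipschitz, so $\varrho=1$ gives $L(\theta(T))\le CX(\ln T)^\kappa$.

For the logistic loss, $L$ itself is 1-Lipschitz. If $X\ge1$, take $\varrho=X^{1/(\kappa-1)}$, which is at most $R$ because $R\le T$. This gives $L(\theta(T))\le CX^{1/(\kappa-1)}(\ln T)^\kappa$. ∎

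**Proof of Proposition 3.** Let $F_t=\frac1n\sum_iw_i(t)\ell_i$. By convexity, for every $\theta^\circ$,

$$\tfrac{d}{dt}\tfrac12\|\theta-\theta^\circ\|^2\le F_t(\theta^\circ)-F_t(\theta).\tag{3}$$

Integrating with $\theta^\circ=(\ln T/\gamma)u$ proves part (1).

For part (2), let $G(t,\theta)=\frac1n\sum_i\int_0^{\ell_i(\theta)}W_i(t,x)\,dx$. Then $\dot\theta=-\nabla_\theta G$ and $G$ is nonincreasing in $t$, so $G(t,\theta(t))$ is nonincreasing. Since $L\le G\le\Lambda L$, we get $L(\theta(T))\le\Lambda\min_{t\le T}L(\theta(t))$. Now apply part (1). ∎

## B A Self-Similar Path

Fix $\kappa\in(2,\kappa^*)$. For $r\in(0,1)$ put

$$p=r^{\kappa-2},\qquad\tau=r^{\kappa-1},\qquad q=r^\kappa.$$

We build a polygonal path whose phase $s$ lasts time $q^s$. In that phase the path covers a distance of order $r^s$ at a speed of order $\tau^{-s}$, and the loss is of order $p^{-s}$. Two kinds of samples will produce this motion. *Carriers* hold the loss, and *guides* keep the flow on the path.

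### B.1 Profiles

A *profile* is a random pair $(Y,P)$ of real sequences indexed by $\mathbb Z$, with finitely many outcomes, such that:

- $D(i)=Y(i)-Y(i-1)$ is bounded and vanishes for all large $i$;
- $P$ is nonnegative and bounded, and $\sum_i\tau^iP(i)<\infty$.

Up to scaling, $Y(s-k)$ will be the negative margin of carrier $k$ at the end of phase $s$, and $P(s-k)$ will be its pull during that phase. The *kernel* of the profile is

$$c(l)=-\mathbb E\sum_ip^iP(i)D(i-l),\qquad l\in\mathbb Z.$$

It is a bounded sequence. The profile is *admissible* if, for all real $\phi$ and all $J\ge1$,

- **(P1)** $\sum_{l\in\mathbb Z}r^{|l|}c(|l|)\cos(l\phi)>0$;
- **(P2)** $\sum_{l=1}^Jr^{2l}c(l)\ge0$;
- **(P3)** $-\sum_{l=1}^Jc(-l)=\mathbb E\sum_ip^iP(i)\big(Y(i+J)-Y(i)\big)\ge0$.

**Lemma 1.** *Let $0<\rho<1$, $0<\nu\le1$ and $A,A'>0$ satisfy*

$$A\rho(1-r\nu)>A'(1-r\nu\rho).\tag{4}$$

*Consider a sequence of profiles. Suppose that positive multiples of their kernels are uniformly bounded on $l\ge0$ and converge there pointwise to $\nu^l(A\rho^l-A')$. Then all but finitely many of the profiles satisfy (P1) and (P2).*

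**Proof.** By dominated convergence, the sums in (P1) and (P2) converge uniformly in $\phi$ and $J$. It suffices to bound their limits below by a positive constant.

Put $x=r\nu$. The limit in (P1) is $AK_{x\rho}(\phi)-A'K_x(\phi)$, where

$$K_x(\phi)=\frac{1+x}{1-x}\Big(1+\frac{2x(1-\cos\phi)}{(1-x)^2}\Big)^{-1}$$

is the Poisson kernel. The ratio $K_x/K_{x\rho}$ is largest at $\phi=0$. At that point, positivity follows from (4) and $1+x\rho\ge\rho(1+x)$.

In (P2), the limiting terms are $(rx)^l(A\rho^l-A')$. The first is positive by (4), and the sign changes only once. So every partial sum is at least the smaller of the first term and the full sum

$$rx\Big[\frac{A\rho}{1-rx\rho}-\frac{A'}{1-rx}\Big].$$

The full sum is positive by (4), because $(1-x)/(1-x\rho)$ is decreasing in $x$. ∎

### B.2 The Path

Once an admissible profile is fixed, $C$ denotes constants that may depend on it and on $r,\kappa,\Lambda$. They never depend on $N$, $R$ or $T$.

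Let $N\ge1$. By (P1), the Toeplitz matrix $\big(r^{|s-j|}c(|s-j|)\big)_{s,j=1}^N$ has its spectrum in $[1/C,C]$. Hence $\mathbb R^N$ has a basis $d_1,\dots,d_N$, with dual basis $d_1^*,\dots,d_N^*$, such that

$$\langle d_s,d_j\rangle=r^{2\max(s,j)}c(|s-j|),\qquad\|d_j\|\le Cr^j,\qquad\|d_j^*\|\le Cr^{-j}.$$

The path $\pi$ starts at $0$. In phase $s=1,\dots,N$ it moves with velocity $v_s=d_s/q^s$ for time $q^s$. For $k\in\mathbb Z$ and $s\ge0$, define

$$\psi_k=-p^{-k}\sum_{j=1}^ND(j-k)\,d_j^*,\qquad f_s=\mathbb E\sum_kP(s-k)\psi_k.$$

The definition of a profile gives

$$\|\psi_k\|\le Cp^{-k}r^{-\min(k,N)}\le C\tau^{-k},\qquad\|v_s\|,\ \|f_s\|\le C\tau^{-s}.\tag{5}$$

**Lemma 2.** *For $1\le s\le N$, the function $\langle v_s-f_s,\pi(t)\rangle$ vanishes during phase $s$ and is nonnegative at all times.*

**Proof.** Substituting $i=s-k$ gives $\langle f_s,d_j\rangle=p^{-s}c(s-j)$. Since $r^2/q=1/p$, this equals $\langle v_s,d_j\rangle$ for $j\le s$. For $l\ge1$,

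$$\langle v_s-f_s,d_{s+l}\rangle=p^{-s}\big[r^{2l}c(l)-c(-l)\big].$$

The partial sums over $l$ are nonnegative by (P2) and (P3). ∎

### B.3 Masses, Tracking and Scales

*Masses.* We let samples have arbitrary positive masses $\mu_i$ in place of $1/n$, so that $F_t=\sum_i\mu_iw_i(t)\ell_i$. We call $z_i$ the *feature* of a sample and $\mu_iw_i\varphi'(-\langle z_i,\theta\rangle)z_i$ its *force*. The velocity of the flow is the sum of the forces.

Dividing all masses by their total $M$ multiplies time by $M$ and divides the loss by $M$. At a fixed time, the flow depends continuously on the masses, the features and the weights (in $L^1$). Normalized masses can therefore be approximated by repeating samples.

*Padding.* A sample whose feature is orthogonal to all others does not affect their margins. Suppose an instance has loss $\mathcal L$ at time $t_1$, and $Mt_1\le T$. Add such a sample to bring the total mass to $T/t_1$. After normalization,

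$$L(\theta(T))\ge\mathcal L\,t_1/T.\tag{6}$$

*Tracking.* The gradient of $F_t$ is monotone. So for any piecewise smooth curve $\tilde\theta$ with finitely many jumps,

$$\|\theta(t_1)-\tilde\theta(t_1)\|\le\|\tilde\theta(0)\|+\sum\|\text{jumps of }\tilde\theta\|+\int_0^{t_1}\big\|\dot{\tilde\theta}+\nabla F_t(\tilde\theta)\big\|\,dt.\tag{7}$$

*Scales.* We take $R$ large, put $S=R/\ln^3R$, and choose $N\ge1$ with

$$r^{-N}\le S/\ln^5S.\tag{8}$$

Put $\Delta=\ln(S\tau^{-N})$, so that $N,\Delta\le C\ln S$.

For $\kappa<\kappa'$, the ratio $\Psi_{\kappa'}/\Psi_\kappa$ is at least a positive power of $R$, because $T\ge R^2$. It therefore suffices to prove the lower bounds up to powers of $\ln R$, for every $\kappa\in(2,\kappa^*)$.

## C Proof of Theorem 2 for the Exponential Loss

**The profile.** Choose $\omega'\in(0,\omega)$ and $\rho\in(0,1)$ such that $\epsilon=2\cosh\omega'-2$ satisfies $\epsilon\rho>\kappa-2$. Put $\eta=2\sinh\omega'$ and $\Lambda'=e^{\eta+2\omega'}<\Lambda$.

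Let $Z(0),\dots,Z(m)$ be a stationary Markov chain on $\{0,\eta\}$ with $\Pr(Z=\eta)=e^{\omega'}/(1+e^{\omega'})$. At each step it keeps its state with probability $\rho$, and otherwise draws a fresh state from this law. Extend it by $Z(i)=Z(0)$ for $i<0$ and $Z(i)=Z(m)$ for $i>m$.

Set $\Phi(0)=\Lambda'$, $\Phi(\eta)=e^\eta$ and $\bar\Phi=\mathbb E\Phi(Z)$. A direct calculation gives $-\operatorname{Cov}(\Phi(Z),Z)/\bar\Phi=\eta\tanh(\omega'/2)=\epsilon$. Hence

$$\operatorname{Cov}\big(\Phi(Z(i)),Z(j)\big)=-\epsilon\bar\Phi\rho^{|i-j|}\qquad(0\le i,j\le m).\tag{9}$$

Define $g$ by $g(0)=0$ and

$$g(i)-g(i-1)=\begin{cases}\ln(1/q),&i\le0,\\\ln(1/p),&1\le i\le m,\\0,&i>m.\end{cases}$$

The profile is $Y(i)=g(i)+Z(i)$ and $P(i)=e^{g(i)}\Phi(Z(i))$. The summability condition holds because $\tau^ie^{g(i)}=r^{|i|}$ for $i\le0$.

In (P3), every term has nonnegative expectation, by (9) and the monotonicity of $g$.

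Next, $p^ie^{g(i)}$ equals $1$ on $[0,m]$ and decays geometrically on both sides. For $l\ge0$, each index $l<i\le m$ contributes $\bar\Phi\,[\epsilon(1-\rho)\rho^l-\ln(1/p)]$ to $c(l)$. The other indices contribute $O(l+1)$ in total. Also $|c(l)|=O(m)$ uniformly in $l$. So $c/(m\bar\Phi)$ converges as in Lemma 1, with

$$\nu=1,\qquad A=\epsilon(1-\rho),\qquad A'=\ln(1/p).$$

As $r\to1$, condition (4) reduces to $\epsilon\rho>\kappa-2$. Fix $r$ so close to $1$ that (4) holds and $\Lambda'/q\le\Lambda$. Then fix $m$ so that the profile is admissible.

For every $y$ between $Y(i-1)$ and $Y(i)$, we have $g(i)-\ln(1/q)\le y\le g(i)+\eta$. Therefore

$$1\le P(i)e^{-y}\le\Lambda.\tag{10}$$

**The samples.** Let $N$ be the largest integer satisfying (8). For $x\in\mathbb R^N$ put $\iota x=(x,x)/\sqrt2$ and $\jmath x=(\sqrt2x,0)$. Then $\langle\iota x,\iota x'\rangle=\langle\jmath x,\iota x'\rangle=\langle x,x'\rangle$.

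- For each $k>-m$ and each outcome of the profile, there is a *carrier* with feature $p^k\jmath\psi_k/S$. Its mass is $Sp^{-k}e^{Y(-k)}$ times the probability of the outcome. For $k\le-m$ we have $\psi_k=0$, so no carrier is needed.
- For $1\le s\le N$, there is a *guide* with feature $\tau^s(\iota v_s-\jmath f_s)/K$, mass $K\tau^{-s}e^{-\Delta}$ and weight $1$.

By (5), a large constant $K$ makes the guide features have norm at most $1/2$. By (5) and (8), the carrier features have norm at most $C/\ln^5S$. The guides have total mass at most $C/S$. The carriers have total mass at most $CS$, because $p^{-k}e^{Y(-k)}\le e^\eta r^{2k}$ for $k\ge0$.

**Following the path.** When $t/S$ lies in phase $s$, let

$$\tilde\theta(t)=S\,\iota\pi(t/S)+\xi_s,\qquad\xi_s=\big(0,\,-\sqrt2K\Delta r^sd_s^*\big).$$

We have $\|\xi_s\|\le C\Delta$. The vector $\xi_s$ has inner product $-\Delta$ with the feature of guide $s$ and is orthogonal to every other feature.

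During phase $s$, the negative margin of carrier $k$ at $\tilde\theta$ is $y-Y(-k)$, where $y$ moves linearly from $Y(s-k-1)$ to $Y(s-k)$. Give this carrier the weight $P(s-k)e^{-y}$, which is allowed by (10). The forces of the carriers then sum to $\jmath f_s$.

All carriers with $k\ge N$ have the same feature. We merge them into one sample, whose weight is the mass-weighted average of theirs. The instance is then finite.

By Lemma 2, guide $s$ has margin $-\Delta$ in phase $s$, so its force is $\iota v_s-\jmath f_s$. The other guides have nonnegative margins, so their forces total at most $C/S$ in norm. The sum of all forces is thus within $C/S$ of $\dot{\tilde\theta}=\iota v_s$.

The path ends at a time $t_1\in[S/C,CS]$. By (7),

$$\|\theta(t_1)-\tilde\theta(t_1)\|\le CN\Delta\le C\ln^2S.$$

This error changes each carrier margin by $o(1)$. At $\tilde\theta(t_1)$, the carriers with $k=N$ have total loss $Sp^{-N}\mathbb Ee^{Y(0)}\ge Sp^{-N}$. So the true loss at time $t_1$ is at least $Sp^{-N}/2$.

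**Margin and horizon.** Append the coordinate $2/S$ to every feature, and let $\zeta$ be the new coordinate of the parameter. All losses are multiplied by the common factor $e^{-2\zeta/S}$. The old coordinates therefore follow the same curve on a slower clock, provided that the weights are run on that clock too.

In the old time, $\dot\zeta=2F_t(\theta)/S$. Inequality (3) with $\theta^\circ=0$ gives $\int_0^{t_1}F_t(\theta)\,dt\le\Lambda Mt_1\le CS^2$. Hence $0\le\zeta/S\le C$, and both the final time and the final loss change only by constant factors.

Since $CS^2\le T$, we may pad with a new unit vector. The margin of the padded set is at least $(S^2/4+1)^{-1/2}\ge\gamma$. By (6) and the choice of $N$,

$$L(\theta(T))\ge\frac{S^2p^{-N}}{CT}\ge\frac{R^\kappa}{T(\ln R)^C}.\qquad∎$$

## D Proof of Theorem 2 for the Logistic Loss and of Theorem 3

**The profile.** Since $\kappa-1<\Lambda$, we can choose $\rho\in(0,1)$ with

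$$(\Lambda-1)\rho(\kappa-1)>\Lambda(\kappa-2).\tag{11}$$

For even $m$, put $\delta=p^{m/2}/(1-\rho)$ and take the deterministic profile

$$(Y(i),P(i))=\begin{cases}(0,\ 0),&i\le-m,\\((p\rho)^{-i},\ 1),&-m<i\le0,\\(\delta,\ \Lambda),&i\ge1.\end{cases}$$

In (P3), only the indices $-m<i\le0$ contribute, and over these indices $\sum p^iY(i)\le1/(1-\rho)$. We compare this with $\sum p^iY(i+J)$ over the same indices.

- If $J\le m/2$, that sum is at least $p^{-1}(1-\rho^{m/2})/(1-\rho)$.
- If $J>m/2$, its term $i=-m/2$ alone equals $1/(1-\rho)$.

So (P3) holds for large $m$.

For $l\ge0$, the sums $\sum_ip^iP(i)Y(i-l)$ are at most $\Lambda\sum_ip^iY(i)$, which is bounded in $m$. As $m\to\infty$ they converge to $p^l[\Lambda-(\Lambda-1)\rho^l]/(1-\rho)$. Taking differences, $(1-\rho)c$ converges as in Lemma 1, with

$$\nu=p,\qquad A=(\Lambda-1)(1-p\rho),\qquad A'=\Lambda(1-p).$$

As $r\to1$, condition (4) reduces to (11). Fix $r$, and then $m$, so that the profile is admissible.

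**A starting phase.** Only the carriers $0\le k<N+m$ are needed. Indeed, $\psi_k=0$ for $k<0$, and $P(s-k)=0$ for $k\ge N+m$ and $s\le N$. Put $U_k(j)=p^{-k}Y(j-k)\ge0$.

Some of the initial values $U_k(0)$ are positive, so we add a phase $0$ that reaches them from the origin. Let

$$H_s=\sum_{k\ge0}P(s-k)U_k(0),\qquad H=1+\Lambda\sum_{k=0}^{m-1}U_k(0),$$

so that $1\le H-H_s\le C$. Take new orthonormal vectors $\mathbf e$, $\mathbf e_*$ and $\mathbf e_k$, all orthogonal to $\mathbb R^N$, and set

$$d_0=\mathbf e+\sum_{s=1}^Nq^s(H-H_s)d_s^*,\qquad h=\frac{\|d_0\|^2}{H-H_0},\qquad v_0=\frac{d_0}h.$$

Both $\|d_0\|$ and $h$ lie in $[1/C,C]$. Also $\langle v_s,d_0\rangle=H-H_s$ for all $0\le s\le N$. The extended path $\hat\pi$ starts at $0$, moves with velocity $v_0$ for time $h$, and then runs through phases $1,\dots,N$. Define

$$\hat\psi_k=\psi_k-\big(U_k(0)+\langle\psi_k,d_0\rangle\big)\mathbf e+\tau^{-k}\mathbf e_k,\qquad\hat\psi_*=H\mathbf e+\mathbf e_*,$$

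$$\chi_s=v_s-\hat\psi_*-\sum_{k\ge0}P(s-k)\hat\psi_k\qquad(0\le s\le N).\tag{12}$$

Then $\|\hat\psi_k\|\le C\tau^{-k}$ and $\|\chi_s\|\le C\tau^{-s}$. These vectors have three properties.

**(a)** The quantity $-\langle\hat\psi_k,\hat\pi\rangle$ equals $U_k(j)$ at the end of phase $j$. So it is always nonnegative, and it vanishes throughout phase $s$ if $P(s-k)=0$.

**(b)** The quantity $\langle\hat\psi_*,\hat\pi\rangle$ rises from $0$ to $H$ in phase $0$ and then stays constant.

**(c)** The quantity $\langle\chi_s,\hat\pi\rangle$ vanishes during phase $s$ and is always nonnegative.

Properties (a) and (b) follow from the definitions. For (c), note that $\langle\chi_s,d_0\rangle=(H-H_s)-H+H_s=0$. For $s,j\ge1$ we have $\langle\chi_s,d_j\rangle=\langle v_s-f_s,d_j\rangle$, so Lemma 2 applies. For $s=0$ and $j\ge1$,

$$\langle\chi_0,d_j\rangle=q^j(H-H_j)/h-c(-j),$$

and the partial sums are nonnegative by (P3).

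**The samples.**

- *Carrier $k$* has mass $\mu_k=K\tau^{-k}$, except that $\mu_N=K'\tau^{-N}$ for a constant $K'\ge K$. Its feature is $\hat\psi_k/\mu_k$. Its weight is $1$ until the end of phase $k$ and $\Lambda$ afterwards.
- *Guide $s$* has mass $K\tau^{-s}$, feature $2\tau^s\chi_s/K$ and weight $1$.
- The *starter* has mass $\mu_*=2HS/\ln(2\Lambda-1)$ and feature $z_*=2\hat\psi_*/\mu_*$. Its weight is $\frac12\big(1+\exp\langle z_*,S\hat\pi(t/S)\rangle\big)$. By (b), this rises from $1$ to $\Lambda$ in phase $0$ and then stays there.

For large $K$ and $S$, all features have norm at most $1/2$.

**Lemma 3.** *Assign target values of modulus at most $\beta$ to the carriers and guides, and of modulus at most $\beta/S$ to the starter. There is a vector $\xi$ with $\|\xi\|\le CN^2\beta$ whose inner product with each feature equals its target.*

**Proof.** By (12), the targets amount to prescribing

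$$\langle\hat\psi_k,\xi\rangle=O(\tau^{-k}\beta),\qquad\langle\hat\psi_*,\xi\rangle=O(\beta),\qquad\langle v_s,\xi\rangle=O(\tau^{-s}\beta).$$

The conditions on $v_1,\dots,v_N$ are met by a combination of the $d_s^*$ in which each term has norm $O(q^s\tau^{-s}r^{-s}\beta)=O(\beta)$. The condition on $v_0$ is then met by adding an $O(N\beta)$ multiple of $\mathbf e$. Each remaining condition is met by adding an $O(N\beta)$ multiple of $\mathbf e_k$ or $\mathbf e_*$. No step disturbs an earlier one. ∎

**Following the path.** For phase $s$, let $\xi_s$ be given by Lemma 3 with these targets:

- $-\Delta$ for the carriers with $P(s-k)>0$;
- $0$ for guide $s$ and for the starter;
- $+\Delta$ for all other samples.

Let $\tilde\theta(t)=S\hat\pi(t/S)+\xi_s$ during phase $s$. At $\tilde\theta$, the starter exerts the force $\hat\psi_*$. By (c) and $\varphi'(0)=1/2$, guide $s$ exerts the force $\chi_s$.

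By (a), the carriers with $P(s-k)>0$ have margin at most $-\Delta$, so their $\varphi'$ is within $e^{-\Delta}$ of $1$. Their weights equal $P(s-k)$. By (a) and (c), all remaining samples have margin at least $\Delta$, so their $\varphi'$ is at most $e^{-\Delta}$. By (12), the total force is therefore within $C\tau^{-N}e^{-\Delta}=C/S$ of $v_s$.

The path ends at a time $t_1\in[S/C,CS]$, and (7) gives

$$\|\theta(t_1)-S\hat\pi(t_1/S)\|\le CN^3\Delta\le C\ln^4S.$$

At $S\hat\pi(t_1/S)$, carrier $N$ has margin $-Sp^{-N}/\mu_N=-Sr^N/K'$. By (8), $Sr^N\ge\ln^5S$. Hence carrier $N$ is misclassified at $\theta(t_1)$, and it contributes at least $Sp^{-N}/2$ to the loss.

**Margin and horizon.** Apply Lemma 3 with $\beta=S$ and all targets equal to $1$. Extend the resulting vector to a padding sample of norm $1/2$, if one is used. This gives $\xi^*$ with $\langle z_i,\xi^*\rangle=1$ for every sample and $\|\xi^*\|\le CS\ln^2S\le R$. So the margin is at least $\gamma$.

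For Theorem 2, let $N$ be the largest integer that satisfies both (8) and $\tau^{-N}\le T/R$. Then $Mt_1\le CS(\tau^{-N}+S)\le T$, and (6) gives

$$L(\theta(T))\ge\frac{S^2p^{-N}}{CT}\ge\frac{R^2}{T(\ln R)^C}\min\Big\{R^{\kappa-2},\ (T/R)^{\frac{\kappa-2}{\kappa-1}}\Big\}=\frac{\Psi_\kappa}{(\ln R)^C}.$$

For Theorem 3(2), take $R=1/\gamma$, let $N$ be the largest integer satisfying (8), and do not pad. Since $\kappa>2$, we have $S=o(\tau^{-N})$. A large constant $K'$ therefore gives carrier $N$ more than 99% of the mass. After normalization, it is misclassified at time

$$Mt_1\ge S\tau^{-N}/C\ge R^\kappa/(\ln R)^C.$$

The dimension is $O(N)=O(\ln(1/\gamma))$.

**Conversion to a curriculum.** Each of the following changes can be made small enough to preserve the bounds above.

1. Add a sample of tiny mass with feature $\xi^*/\|\xi^*\|^2$. This makes $\xi^*$ the shortest vector with all margins at least $1$, that is, the max-margin solution.
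2. Replace the masses by repeated samples. Approximate the rising weight of the starter by promoting its copies from $1$ to $\Lambda$ one after another. Every weight is now raised at most once.
3. List the samples in order of promotion, with those never promoted at the end. Put the sample from step 1 first for a hard-first curriculum, promoting it at time $0$. Put it last for an easy-first curriculum.
4. Multiply the other features by factors slightly above $1$. Let the factors increase along the list for a hard-first curriculum, and decrease for an easy-first one.

The max-margin solution is still $\xi^*$, and the list is now sorted by margin. The weights therefore form a curriculum of the required kind. ∎

**Leave-one-out errors.** Finally, we justify the last claim of Section 4.1. Duplicate every sample. This changes neither the flow nor the max-margin solution, and the latter remains $\xi^*$ when any one sample is removed.

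Soudry et al. [8] proved that, on separable data, unweighted logistic gradient descent with a small enough step satisfies $\theta_t/\ln t\to\xi^*$, where $\xi^*$ is the max-margin solution. The leave-one-out loss of sample $i$ is thus $t^{-\langle z_i,\xi^*\rangle+o(1)}$. For large $t$, these losses rank the samples exactly as their margins do.
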